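\documentclass[twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mc}{\mathcal C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{Social Polls with Bounded Treewidth and Few Candidates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
In a social poll, agents vote one after another and may follow the majority of the friends who voted before them. Gaspers, Naroditskiy, Narodytska and Walsh proved that if the treewidth of the network and the number of candidates are bounded, then the score vectors that unweighted agents can produce, over all voting orders, can be listed in polynomial time. We give a short proof of this theorem. Time stamps and a Vandermonde interpolation turn a generating polynomial for the scores into a sum of products of vertex and edge weights on the network itself. This sum is evaluated by eliminating one vertex at a time. Under the same restrictions, the argument also counts the voting orders that lead to each score vector.
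\end{abstract}

\section{Introduction}

When a poll runs on a social network, its participants can see what their friends have chosen. Early votes influence later ones, so the same agents with the same preferences may elect different candidates in different orders. It is then natural to ask which candidates win under some order, and which win under every order.

Gaspers, Naroditskiy, Narodytska and Walsh~\cite{GNNW} formalized these questions as the possible and necessary winner problems for social polls. Their main algorithmic theorem concerns unweighted polls in which the treewidth of the network and the number of candidates are bounded. It states that all achievable scores can be computed in polynomial time.

An algorithm for this task faces two obstacles. First, the decisions about which of two friends votes earlier must fit together into a single order. Second, a vote depends on a whole neighborhood, which can be large even in a tree. The original proof deals with both inside a dynamic program. Its tables are indexed by votes, an acyclic digraph, scores and two families of counters. These are tied together by five compatibility conditions and updated by four recurrences.

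We remove both obstacles before looking at a tree decomposition. The first disappears when each agent is given a time stamp, because any assignment of time stamps defines an order. The second disappears by interpolation. A function of the numbers of earlier friends who chose each candidate is a linear combination of exponentials in those numbers, and an exponential is a product with one factor per friend. What remains is a sum of products over the vertices and edges of the network. It is evaluated by repeated use of the distributive law, with no recurrence specific to polls.

\section{Problem Statement}

We use the model of~\cite{GNNW}. The agents are the $n\ge1$ vertices of a simple graph $G=(V,E)$, and adjacent agents are \emph{friends}. There is a set $\mc$ of $m$ candidates. A \emph{voting order} is a linear order of $V$, and the agents cast one vote each in this order. When agent $x$ votes, her \emph{tally} is the vector $s\in\{0,\dots,n-1\}^{\mc}$ in which $s(c)$ is the number of her friends who have already voted for $c$.

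\runin{Refined model.}
Agent $x$ has a set $P(x)\subseteq\mc$ of $k$ preferred candidates, where $k$ is a constant, and a top choice $p_1(x)\in P(x)$. For every $s\in\{0,\dots,n-1\}^{\mc}$, put $h_x(s)=c$ if $c\in P(x)$ and $s(c)>\frac12\sum_{d\in\mc}s(d)$. At most one candidate satisfies this condition. If none does, put $h_x(s)=p_1(x)$. On seeing the tally $s$, agent $x$ votes for $h_x(s)$.

The \emph{score function} of a voting order maps each candidate to the number of votes it receives. A score function is \emph{achievable} if it comes from some voting order. A candidate is a \emph{possible winner} if it has maximum score, ties allowed, under some order. It is a \emph{necessary winner} if it has maximum score under all orders. In the \emph{weighted} problems, the vote of $x$ adds an integer $w_x$, given in binary, to the score. The weights do not affect how agents vote.

\section{Overview of Results}

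Our main contribution is the proof of Theorem~\ref{thm:main}, which is Theorem~1 of~\cite{GNNW} with the same hypotheses and conclusion. Apart from elementary linear algebra and basic facts about treewidth, the proof needs only an algorithm that finds a tree decomposition, as does the original. The evaluation step is folklore, and we prove it in full (Lemma~\ref{lem:elim}).

The theorem settles the unweighted winner problems for bounded treewidth and a bounded number of candidates (Corollary~\ref{cor:winners}). In that setting, the new proof also counts voting orders (Corollary~\ref{cor:count}). A variant recovers the remaining algorithm of~\cite{GNNW}, for weighted necessary winners with bounded treewidth and any number of candidates (Corollary~\ref{cor:weighted}). Table~\ref{t:results} lists these statements. We do not revisit the hardness results of~\cite{GNNW}.

\begin{table*}
\centering
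\begin{tabular}{|l|c|c|c|c|}
\hline
task & weights & $\#$ candidates & in \cite{GNNW} & here\\
\hline\hline
list the achievable score functions & no & $O(1)$ & Thm 1 & Thm~\ref{thm:main}\\
possible and necessary winner & no & $O(1)$ & Cor 1 & Cor~\ref{cor:winners}\\
count the orders with given scores & no & $O(1)$ & -- & Cor~\ref{cor:count}\\
necessary winner & yes & any & Cor 2 & Cor~\ref{cor:weighted}\\
\hline
\end{tabular}
\caption{Tasks solved in polynomial time when the treewidth and $k$ are bounded.\label{t:results}}
\end{table*}

\section{Related work}

Possible and necessary winners were introduced by Konczak and Lang~\cite{KL} for incomplete preferences. The version in which the voting order is the unknown is due to Gaspers et al.~\cite{GNNW}, and we know of no published proof of their theorem other than their own. Dynamic programs over tree decompositions have also been designed for target set selection~\cite{BHLN} and for participation control in online polls~\cite{DDS}.

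Several general frameworks handle counting constraints on neighborhoods in graphs of bounded treewidth. Examples are those of Szeider~\cite{Szeider}, Knop et al.~\cite{KKMT}, and Bonomo-Braberman and Gonzalez~\cite{BG}. Appealing to one of them would move the bookkeeping of counters into the cited proof. We use none of them.

Each of our tools has been used before. Variable elimination goes back to Bertel\`e and Brioschi~\cite{BB}; see also Dechter~\cite{Dechter}. Scott and Sorkin~\cite{SS} study sums of products with polynomial-valued vertex and edge weights, including on graphs of small treewidth. Kangas et al.~\cite{KHNK} count linear extensions of posets by combining position labels, variable elimination and inclusion--exclusion. Our time stamps and the proof of Corollary~\ref{cor:count} follow the same pattern. Writing a function of many arguments as a signed sum of products, indexed by one hidden variable, is the tensor rank-one decomposition of Savicky and Vomlel~\cite{SV}. Vomlel~\cite{Vomlel} studies it for functions that count their inputs. Our contribution is to combine these devices in identity~\eqref{eq:pairwise}, which replaces the dynamic program of~\cite{GNNW}.

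\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The bracket $[\![A]\!]$ is $1$ if the statement $A$ holds and $0$ otherwise.

\runin{Graph theory.}
A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called \emph{bags}. Both ends of each edge must lie in a common bag, and the bags containing any given vertex must form a nonempty subtree. The graph has \emph{treewidth} at most $t$ if it has a tree decomposition whose bags have size at most $t+1$. In that case $|E|\le tn$, and for fixed $t$ such a decomposition can be found in linear time~\cite{Bodlaender}.

\runin{Variable elimination.}
The following standard lemma is the only place where treewidth enters the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:elim}
Fix $t$, and let $G$ have treewidth at most $t$. Let $L$ be a finite nonempty set of labels and $K$ a commutative semiring. Given tables $a_x:L\to K$ for $x\in V$ and $b_{xy}:L^2\to K$ for $xy\in E$, the sum
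\begin{equation}\label{eq:sum}
\sum_{\lambda\in L^V}\ \prod_{x\in V}a_x(\lambda_x)\prod_{xy\in E}b_{xy}(\lambda_x,\lambda_y)
\end{equation}
can be computed with $O(n|L|^{t+1})$ operations in $K$. Every intermediate value is a sum of at most $|L|^n$ products, each using at most one entry from each input table.
\end{lemma}

\begin{proof}
Find a tree decomposition with bags of size at most $t+1$. We keep a list of tables, initially the input tables. Each is a function of the labels of a set of vertices, called its \emph{scope}. The invariant is that every scope lies in a bag, and that \eqref{eq:sum} equals the product of the listed tables, summed over all labelings of the remaining vertices.

While a vertex remains, proceed as follows. Delete leaf bags that are contained in their neighboring bag, for as long as possible. Then take a leaf bag $B$, or the only bag. By the subtree condition, some $x\in B$ lies in no other bag. So the tables $f_1,\dots,f_j$ whose scopes contain $x$ all have their scopes inside $B$. Replace them by the single table
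\[
\sum_{\lambda_x\in L}f_1\cdots f_j
\]
with scope $B\setminus\{x\}$, and delete $x$. The other tables do not depend on $\lambda_x$, so the distributive law preserves the invariant. When no vertex remains, the tables are constants, and we return their product.

There are $2n+|E|=O(n)$ tables in all. Each enters one product, at a cost of $O(|L|^{t+1})$ operations. By induction, each listed table is the product of a set of input tables, summed over the labelings of a set of deleted vertices, and these sets are disjoint for different listed tables. This gives the last assertion.
\end{proof}

\section{Tractable cases}

We now write the poll in the form~\eqref{eq:sum}.

\begin{theorem}[Gaspers et al.~\cite{GNNW}]\label{thm:main}
Fix $t$ and $m$. Given an unweighted poll $(G,\mc,P,p_1)$ with treewidth at most $t$ and at most $m$ candidates, the set of all achievable score functions can be computed in polynomial time.
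\end{theorem}

\begin{proof}
Fix a numbering of the agents. Any map $\tau:V\to[n]$ defines a voting order $\prec_\tau$: sort the agents by $\tau$ and break ties by their numbers. Every voting order arises in this way. Let $v_\tau(x)$ be the vote of $x$ under $\prec_\tau$. With one indeterminate $z_c$ for each candidate $c$, put
\[
Z=\sum_{\tau:V\to[n]}\ \prod_{x\in V}z_{v_\tau(x)} .
\]
The achievable score functions are exactly the exponent vectors of the monomials with nonzero coefficient in $Z$. It therefore suffices to compute $Z$.

\runin{Guess the votes.}
Given $\tau$ and an arbitrary map $v:V\to\mc$, let $s_x(c)$ be the number of friends $y\prec_\tau x$ of $x$ with $v(y)=c$. By induction along $\prec_\tau$, we have $v=v_\tau$ if and only if $h_x(s_x)=v(x)$ for all $x$. Hence
\begin{equation}\label{eq:guess}
Z=\sum_{\tau,v}\ \prod_{x\in V}z_{v(x)}\,[\![h_x(s_x)=v(x)]\!].
\end{equation}

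\runin{Split the checks over the edges.}
For $r\in[n]^{\mc}$ and $s\in\{0,\dots,n-1\}^{\mc}$, write $r^s=\prod_{c\in\mc}r(c)^{s(c)}$. The square matrix $M=(r^s)_{s,r}$ is a Kronecker power of the Vandermonde matrix $(j^i)_{0\le i<n,\,1\le j\le n}$, so it is invertible. Thus, for each agent $x$ and candidate $c$, there are rational numbers $\alpha_x(c,r)$ such that
\begin{equation}\label{eq:interp}
[\![h_x(s)=c]\!]=\sum_{r\in[n]^{\mc}}\alpha_x(c,r)\,r^s\quad\text{for all }s .
\end{equation}
By the definition of $s_x$, the number $r^{s_x}$ is the product of $r(v(y))$ over the friends $y\prec_\tau x$ of $x$. Substitute \eqref{eq:interp} into \eqref{eq:guess} and expand, with one summation index $r_x$ for each agent. This gives
\begin{equation}\label{eq:pairwise}
Z=\sum_{\tau,v,(r_x)}\ \prod_{x\in V}z_{v(x)}\,\alpha_x(v(x),r_x)
\prod_{\substack{xy\in E\\ y\prec_\tau x}}r_x(v(y)).
\end{equation}

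\runin{Evaluate.}
Give $x$ the label $\lambda_x=(\tau(x),v(x),r_x)$ from the set $L=[n]\times\mc\times[n]^{\mc}$, of size at most $mn^{m+1}$. Each edge contributes one factor to \eqref{eq:pairwise}, and the labels of its two ends determine that factor. So \eqref{eq:pairwise} has the form \eqref{eq:sum}, and Lemma~\ref{lem:elim} evaluates it with polynomially many operations.

It remains to bound the cost of the arithmetic. The matrix $M$ has polynomial size, and so do its entries in binary. By Cramer's rule, $\Delta=\det M$ and the numbers $\Delta\alpha_x(c,r)$ are integers of polynomial length. Gaussian elimination finds them in polynomial time. Using $\Delta\alpha_x$ in place of $\alpha_x$, we compute $\Delta^nZ$ in $\ZZ[z_c:c\in\mc]$. By the last assertion of Lemma~\ref{lem:elim}, every intermediate polynomial has degree at most $n$ and coefficients of polynomial length. It has at most $(n+1)^m$ terms, so each operation takes polynomial time.
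\end{proof}

The majority rule played no role here. The proof works for any polynomial-time computable functions $h_x$ from tallies to candidates.

For $t\ge1$, the running time is $n^{O(mt)}$. In the refined model it can be lowered to $n^{O(m+kt)}$, the form of the bound in~\cite{GNNW}. Indeed, the vote of $x$ depends only on her \emph{reduced tally}, which consists of the $k$ counts for $P(x)$ and one count for all other candidates together. Interpolating in these $k+1$ coordinates amounts to giving $r_x$ a single value on $\mc\setminus P(x)$, and leaves at most $mn^{k+2}$ labels.

Both winner problems can be answered by scanning the list of achievable score functions.

\begin{corollary}[\cite{GNNW}]\label{cor:winners}
If the treewidth and the number of candidates are bounded, then the possible and necessary winners of an unweighted poll can be found in polynomial time.
\end{corollary}

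The coefficients of $Z$ count time stamp assignments. Inclusion--exclusion, as in~\cite{KHNK}, turns them into counts of orders.

\begin{corollary}\label{cor:count}
Under the hypotheses of Theorem~\ref{thm:main}, the number of voting orders that produce each score function can be computed in polynomial time. So can the probability that a given candidate wins under a uniformly random order.
\end{corollary}

\begin{proof}
For $q\in[n]$, let $Z_q$ be the part of $Z$ that comes from maps $\tau:V\to[q]$. The same algorithm computes $Z_q$. Since $\prec_\tau$ depends only on the relative order of the values of $\tau$, the maps into any other $q$-element subset of $[n]$ also contribute $Z_q$. The maps onto $[n]$ therefore contribute
\[
\sum_{q=1}^n(-1)^{n-q}\binom nq Z_q .
\]
These maps correspond bijectively to the voting orders, so the coefficients of this polynomial are the required numbers.
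\end{proof}

For weighted necessary winners, we follow~\cite{GNNW} in maximizing the lead of one rival at a time. Maximization does not allow the subtractions in \eqref{eq:interp}, so we keep the $r_x(c)$ as indeterminates.

\begin{corollary}[\cite{GNNW}]\label{cor:weighted}
If the treewidth $t$ and the number $k$ of preferred candidates per agent are bounded, then the weighted necessary winner problem can be solved in polynomial time for any number of candidates.
\end{corollary}

\begin{proof}
A candidate $c^*$ is a necessary winner if and only if, for every rival $d$, the maximum over all orders of the score of $d$ minus the score of $c^*$ is at most zero. Fix $d$. Put $g_x(d)=w_x$, $g_x(c^*)=-w_x$, and $g_x(c)=0$ for all other $c$. Work over the semiring $(\ZZ\cup\{-\infty\},\max,+)$, writing its operations as sum and product. The required maximum is then the right side of \eqref{eq:guess}, with $g_x(v(x))$ in place of $z_{v(x)}$ and with the brackets taking the semiring's one and zero as values.

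Give each agent $x$ indeterminates $r_x(c)$, using a single common one for all $c\notin P(x)$. For labels $\lambda_x=(\tau(x),v(x))\in[n]\times\mc$, put
\[
F(\lambda)=\prod_{x\in V}g_x(v(x))\prod_{\substack{xy\in E\\ y\prec_\tau x}}r_x(v(y)).
\]
The exponents of the indeterminates of $x$ in this term form the reduced version of $s_x$. Let $\varphi_{x,c}$ be the linear map on polynomials that acts on a term as follows. If the exponents of the indeterminates of $x$ form a reduced tally at which $x$ votes for $c$, it erases these indeterminates. Otherwise it discards the term. Thus $\varphi_{x,v(x)}$ supplies the bracket of $x$ in \eqref{eq:guess}. It is additive and depends on no label except $\lambda_x$. Hence we obtain the maximum by applying to $F$ the operators
\[
\mathcal E_x=\sum_{\lambda_x}\varphi_{x,v(x)}\qquad(x\in V)
\]
one after another, in any order.

Run the procedure of Lemma~\ref{lem:elim} on the factors of $F$, with $\mathcal E_x$ in place of $\sum_{\lambda_x}$. Each table contains only indeterminates of agents in its scope, since this holds initially and $\mathcal E_x$ removes those of $x$. Tables whose scopes omit $x$ can therefore be pulled out of $\mathcal E_x$, so the procedure is still correct. Each entry is a polynomial in at most $(k+1)(t+1)$ indeterminates, of degree less than $n$ in each. Its finite coefficients have absolute value at most $\sum_x|w_x|$. There are $nm$ labels, so the running time is polynomial.
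\end{proof}

\section{Conclusions}

With a bounded number of candidates, the scores of an unweighted social poll are described by a sum of products over the vertices and edges of its network, with polynomially many labels per vertex. Identity~\eqref{eq:pairwise} expresses this for every graph. When the treewidth is bounded, ordinary variable elimination evaluates the sum in polynomial time, which proves the theorem of Gaspers et al. As in their algorithm, the exponent of the running time grows with the treewidth and the number of candidates. They conjectured that the winner problems are $W[1]$-hard for these parameters combined, and our argument does not address that conjecture.

\end{document}
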